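# Settling the Iteration Complexity of Critically Damped Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Critically damped Langevin diffusion (CLD) adds a velocity variable to a score-based generative model in the hope of sampling with fewer steps. Chen, Chewi, Li, Li, Salim and Zhang (2023) proved that, for $L$-Lipschitz scores in dimension $d$, both CLD and the standard DDPM sampler reach total variation error $\varepsilon$ in $\tilde O(L^2d/\varepsilon^2)$ steps. They showed that their path-space analysis of CLD cannot give a bound sublinear in $d$, and conjectured that CLD has no better dimension dependence than DDPM. We settle this conjecture by determining the complexity of both constant-step samplers under their assumptions. It is $\tilde\Theta(\sqrt{Ld}/\varepsilon)$ for CLD and $\tilde\Theta(L\sqrt d/\varepsilon)$ for DDPM. The conjecture is thus true, with common dimension dependence $\sqrt d$, while CLD is faster by a factor $\sqrt L$. The upper bound compares the sampler with a chain built by deconvolving the forward marginals. The lower bound uses a skewed data distribution whose first-order bias has a definite sign.

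## 1. Introduction

A diffusion model perturbs a data distribution $q$ on $\mathbb R^d$ with a forward stochastic process and generates samples by simulating its time reversal. In denoising diffusion probabilistic models (DDPM; Ho et al., 2020; Song et al., 2021), the forward process is the Ornstein–Uhlenbeck (OU) process. Dockhorn et al. (2022) replaced it by the CLD, in which noise enters only through an auxiliary velocity. Since momentum speeds up Langevin algorithms for log-concave sampling, a similar gain might be expected here.

**Bounding the discretization error.** Both samplers take $N$ steps of length $h$ over a horizon $T=Nh$ and freeze the score during each step. The usual analysis bounds the error of the output by the Kullback–Leibler (KL) divergence between the *path* laws of the reverse process and of the sampler. Girsanov's theorem then gives a bound of order $L^2dhT$ for both models (Chen et al., 2023, Theorems 2 and 6).

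**The CLD conjecture.** Chen et al. (2023, Section 3.3) conjectured that, under their assumptions, CLD does not improve on the dimension dependence of DDPM. As evidence, their Theorem 7 shows that the path divergence of CLD is at least $dhT$, even for Gaussian data and exact scores. They noted that this is not a proof, since the outputs can be close when the paths are not. This leaves the following question.

> *How many steps does the CLD sampler need for its output to be accurate?*

For DDPM, path-space bounds are now known to be loose. With non-uniform steps, Li and Yan (2025) and Jain and Zhang (2025) obtained complexity $\tilde O(d/\varepsilon)$. Jiao et al. (2025) obtained $\tilde O(\sqrt d\min(\sqrt d,L)/\varepsilon)$ under a relaxed Lipschitz condition. Other works design different samplers from OU scores or prove query lower bounds (Chen et al., 2026; Xun and Price, 2026).

Less is known for kinetic models. Conforti et al. (2025) replaced the Lipschitz assumption by finite Fisher information, with a KL error that is still linear in $h$. Strasman et al. (2025) proved Wasserstein bounds. To our knowledge, neither a total variation guarantee sublinear in $d$ nor a lower bound on the output error was available for CLD.

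**Contributions.** In Section 3, we show that the discretization error of the CLD output is $O(dLh^2(T+\log L))$ in KL. This improves the known complexity in each of $d$, $L$ and $\varepsilon$, and requires only $L^2$-accurate scores. In Section 4, we prove a matching lower bound. It covers every step size and horizon, and it holds after the velocity is discarded. We also treat constant-step DDPM, so that the two models are compared in the exact setting of the conjecture.

| Sampler | Chen et al. (2023) | Upper bound (ours) | Lower bound (ours) |
|---|---|---|---|
| CLD | $\tilde O(L^2d/\varepsilon^2)$ | $\tilde O(\sqrt{Ld}/\varepsilon)$ | $\Omega(\sqrt{Ld}/\varepsilon)$ |
| DDPM | $\tilde O(L^2d/\varepsilon^2)$ | $\tilde O(L\sqrt d/\varepsilon)$ | $\Omega(L\sqrt d/\varepsilon)$ |

*Table 1. Number of constant-size steps for total variation error $\varepsilon$. The DDPM upper bound is a constant-step analogue of that of Jiao et al. (2025).*

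**Technical innovations.** Jain and Zhang (2025) and Jiao et al. (2025) compare a DDPM step with a probability flow step followed by forward noise. We borrow this pattern of a deterministic flow followed by noise, but their construction does not carry over. The noise of a CLD step is not that of a forward transition. Its position variance is also only of order $h^3$, which makes errors in position very costly. We instead *deconvolve* the forward marginals by the sampler's own noise. The resulting laws are transported by a flow that differs from the sampler's drift only in the velocity.

For the lower bound, we use a weak error expansion in the manner of Talay and Tubaro (1990). Its leading term is a total derivative plus a term involving the third derivative of the log-density. We choose data for which the heat flow keeps this third derivative positive.

Proofs are given in the appendix.

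**Notation.** We write $\gamma^d$ for the standard Gaussian, $\bar t=\min(t,1)$, and $m_2^2=\int|x|^2\,dq$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $c,C$ denote positive absolute constants. Vectors in $\mathbb R^m$ and $m\times m$ matrices act blockwise on $(\mathbb R^d)^m$. In particular, $\mathrm N(0,\Sigma)$ has covariance $\Sigma\otimes \mathrm I_d$. For $w\in\mathbb R^m$, we set $\nabla_w=\sum_iw_i\nabla_{z_i}$ and $\Delta_w=\nabla_w\cdot\nabla_w$.

## 2. Setup and Technical Background

### 2.1 The Two Samplers

Both forward processes have the form
$$dZ_t=-AZ_t\,dt+g\,dB_t,\qquad A+A^\top=gg^\top,$$
where $B$ is a $d$-dimensional Brownian motion.

- For **DDPM**, $m=1$, $A=1$, $g=\sqrt2$ and $Z_0=X_0\sim q$.
- For **CLD**, $m=2$, $A=\begin{pmatrix}0&-1\\1&2\end{pmatrix}$, $g=(0,2)^\top$ and $Z_0=(X_0,V_0)\sim q\otimes\gamma^d$.

Let $q_t$ be the law of $Z_t$ and let $s_t=\nabla_g\log q_t$. The time reversal has drift $Az+gs_t(z)$ and noise $g\,dB$ (Haussmann and Pardoux, 1986). Given measurable estimates $\hat s_t$, the sampler of Chen et al. (2023) draws $\hat Z_N\sim\gamma^{md}$ and, for $k=N,\dots,1$, sets
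$$\hat Z_{k-1}=e^{hA}\hat Z_k+\Big(\int_0^he^{uA}g\,du\Big)\hat s_{kh}(\hat Z_k)+\xi_k .\tag{1}$$
Here the $\xi_k\sim\mathrm N(0,\Sigma_h)$ are independent and $\Sigma_h=\int_0^he^{uA}gg^\top e^{uA^\top}du$. We denote by $p$ the law of $\hat Z_0$ and by $p^X$ the law of its first block.

The following conditions are implied by those of Chen et al. (2023).

**Assumption 2.1.** We have $m_2<\infty$, and $s_t/|g|$ is $L$-Lipschitz for all $t>0$, where $L\ge1$. Here $s_t/|g|$ is $\nabla\log q_t$ for DDPM and $\nabla_v\log q_t$ for CLD.

**Assumption 2.2.** We have $\frac1N\sum_{k=1}^N\mathbb E_{q_{kh}}|\hat s_{kh}-s_{kh}|^2\le|g|^2\varepsilon_{\rm sc}^2$.

### 2.2 Gaussian Smoothing of the Data

Let $f_\alpha$ be the log-density of $q*\mathrm N(0,\alpha)$. The next lemma expresses all the laws that we need in terms of $f_\alpha$. A related reduction of momentum models to an ordinary denoiser appears in T. Chen et al. (2025).

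**Lemma 2.3.** *Let $a\in\mathbb R^m\setminus\{0\}$ and $\mathsf C\succ0$ satisfy $R^2:=a^\top\mathsf C^{-1}a<1$. Let $\rho_{a,\mathsf C}$ be the law of $aX_0$ plus independent $\mathrm N(0,\mathsf C-aa^\top)$ noise. Set*
$$\alpha=R^{-2}-1,\qquad j=\mathsf C^{-1}a/R^2,\qquad \Pi=\mathsf C^{-1}-R^2jj^\top .$$
*Then $\log\rho_{a,\mathsf C}(z)=f_\alpha(j^\top z)-\frac12z^\top\Pi z+\mathrm{const}$. Under $\rho_{a,\mathsf C}$, the variables $j^\top z\sim e^{f_\alpha}$ and $\Pi z\sim\mathrm N(0,\Pi)$ are independent.*

Since $\gamma^{md}$ is stationary, $q_t=\rho_{a_t,\mathrm I}$ with $a_t=e^{-tA}e_1$. We write $\alpha_t,j_t,\Pi_t$ for the corresponding quantities, and set
$$r_t=|a_t|,\qquad \mu_t=g^\top j_t,\qquad\text{so that}\quad \dot\alpha_t=\mu_t^2 .$$
In both models, $j_t$ and its first two derivatives are $O(1/r_t)$. For DDPM, $r_t=e^{-t}$ and $\mu_t=\sqrt2e^t$. For CLD, $a_t=e^{-t}(1+t,-t)^\top$, and therefore
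$$|\mu_t|\asymp\bar t/r_t,\qquad \alpha_t\asymp\bar t^{\,3}/r_t^2 .\tag{2}$$

With $H=\nabla^2f_\alpha$ and expectations taken under $e^{f_\alpha}$, define
$$\mathcal I=\mathbb E|\nabla f_\alpha|^2,\qquad \mathcal J=\mathbb E\|H\|_F^2,\qquad \mathcal K=\mathbb E|\nabla\Delta f_\alpha+H\nabla f_\alpha|^2 .$$
A subscript $t$ means evaluation at $\alpha=\alpha_t$. The following relations are classical heat flow computations.

**Lemma 2.4.** *For $\alpha>0$, we have $\mathcal I=-\mathbb E\operatorname{tr}H\le d/\alpha$, $\ \partial_\alpha\mathcal I=-\mathcal J$ and $\mathcal K=-\partial_\alpha\mathcal J+\mathbb E\operatorname{tr}H^3$.*

## 3. Upper Bounds Beyond the Path-Space Barrier

We begin with the example that was offered as evidence for the conjecture.

**Proposition 3.1.** *Let $q=\gamma^d$ and $h\le c$, and let the scores be exact. Then $p$ is a centered Gaussian with covariance $\mathrm I+\frac h2gg^\top+O(h^2+he^{-T})$.*

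For CLD with $T\ge\log(1/h)$, this gives $\mathrm{KL}(q_0|p)\asymp dh^2$ and $\mathrm{KL}(q|p^X)\lesssim dh^4$, whereas the path divergence is at least $dhT$. The path-space bound is thus loose. This example also cannot prove the conjecture for the generated sample, since $\tilde O(d^{1/4})$ steps suffice for it at constant accuracy.

### 3.1 A Comparison Chain with Exact Marginals

In a data processing argument, any chain with marginals $q_{kh}$ can replace the reverse process. We construct one that is much closer to the sampler. Let $P$ be the law of $(\hat Z_N,\dots,\hat Z_0)$, started from an arbitrary law $\nu$.

**Proposition 3.2.** *There is an absolute integer $k_0$ with the following property. Suppose that $k_0h\le1\le T$, that Assumption 2.2 holds, and that $\nabla^2f_\alpha$ is bounded, locally uniformly in $\alpha>0$. Then there is a Markov chain with marginals $q_{Nh},\dots,q_0$ whose law $Q$ satisfies*
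$$\mathrm{KL}(Q|P)\lesssim\mathrm{KL}(q_T|\nu)+T\varepsilon_{\rm sc}^2+\mathcal B+h^2\int_0^T\mathcal E_t\,dt,$$
*where*
$$\mathcal E_t=d+\frac{\mathcal I_t}{r_t^2}+\mu_t^4\mathcal J_t+\mu_t^6\mathcal K_t,\qquad \mathcal B=h\sup_{0<t,t'\le k_0h}\mathbb E|s_t(Z_t)-s_{t'}(Z_{t'})|^2 .$$
*For CLD, $\mathcal B\lesssim dh^2+h^3\sup_t\mathcal I_t$.*

### 3.2 Convergence under Lipschitz Scores

The term $\mathcal K_t$ contains third derivatives, which Assumption 2.1 does not control pointwise. Lemma 2.4 controls them after integration in time, and this leads to our first main result.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold, that $T\ge1$, and that $h\le c/\sqrt L$. Then*
$$\mathrm{KL}(q_0|p)\lesssim(d+m_2^2)e^{-T}+T\varepsilon_{\rm sc}^2+\begin{cases}dLh^2\,(T+\log L)&\text{for CLD},\\ dLh^2\,(T+L)&\text{for DDPM}.\end{cases}$$

For CLD, the bound applies to the joint law of position and velocity. No regularity of the estimates $\hat s_t$ is required.

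## 4. Matching Lower Bounds

For each model, let $N_\star(d,L,\varepsilon)$ be the smallest $N$ for which some $h>0$ has the following property: with exact scores, $\mathrm{TV}(p^X,q)\le\varepsilon$ for every $q$ that satisfies Assumption 2.1 and $m_2^2\le2d$.

**Theorem 4.1.** *There are absolute constants $L_0,\varepsilon_0>0$ such that, for all $d\ge1$, $L\ge L_0$ and $\varepsilon\le\varepsilon_0$,*
$$\frac{\sqrt{Ld}}\varepsilon\lesssim N_\star^{\rm CLD}\lesssim\frac{\sqrt{Ld}}\varepsilon\log^{3/2}\frac{Ld}\varepsilon,\qquad \frac{L\sqrt d}\varepsilon\lesssim N_\star^{\rm DDPM}\lesssim\frac{L\sqrt d}\varepsilon\log^{3/2}\frac{Ld}\varepsilon .$$

The two models have the same dimension dependence up to logarithmic factors, which proves the conjecture.

We now describe the hard instance for CLD. Let $\Xi$ be a centered real random variable whose log-density is a translate of a function with second derivative $-2+\tanh$. For $0<\tau\le1/2$, let $q^\tau$ be the law of $\tau^{3/2}\Xi$ and let $\varphi(x)=\tanh(\tau^{-3/2}x)$.

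**Proposition 4.2.** *Run the CLD sampler for $q^\tau$ with exact scores, started from $q_T$ with $T\ge1$. If $\eta:=h/\tau\le c$, then*
$$\int\varphi\,dp^X-\int\varphi\,dq^\tau\ \ge\ c\,\eta-C\big(h+T\eta^{4/3}\big).$$

The law $q^\tau$ satisfies Assumption 2.1 for CLD with $L\asymp\tau^{-2}$. The bias is therefore of order $h\sqrt L$, and taking $d$ independent coordinates amplifies it by $\sqrt d$.

**Remark 4.3 (Comparison on the same data).** Assumption 2.1 for DDPM says that $\|\nabla^2f_\alpha\|\le L/(1+\alpha)$. By Lemma 2.3, this implies Assumption 2.1 for CLD with constant $L+1$. The gain of $\sqrt L$ thus holds on the DDPM class itself. Conversely, (6) below shows that $q^\tau$ satisfies the DDPM assumption with constant $O(\tau^{-3})$. The proof of Theorem 4.1 then shows that CLD needs $\Omega(L^{1/3}\sqrt d/\varepsilon)$ steps on that class. The conjecture therefore also holds when both samplers are run on the DDPM class.

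## 5. Conclusion

We determined the iteration complexity of the constant-step CLD and DDPM samplers up to logarithmic factors. Momentum leaves the dependence on dimension and accuracy unchanged, and improves the dependence on smoothness. The proof locates this gain in (2): the effective noise variance of CLD grows like $t^3$, so a uniform time grid resolves small noise levels finely.

**Limitations & future works.** Our lower bounds concern the samplers (1), for which the conjecture was stated. They do not cover non-uniform steps, which may give DDPM a similar gain in $L$, or higher-order integrators. The logarithmic factors are not matched.

## References

- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. 2026.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. ICLR, 2023.
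- T. Chen et al. TADA: Improved diffusion sampling with training-free augmented dynamics. 2025.
- G. Conforti, A. Durmus, M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. SIAM J. Math. Data Sci., 2025.
- T. Dockhorn, A. Vahdat, K. Kreis. Score-based generative modeling with critically-damped Langevin diffusion. ICLR, 2022.
- U. Haussmann, E. Pardoux. Time reversal of diffusions. Ann. Probab., 1986.
- J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
- N. Jain, T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. 2025.
- Y. Jiao, Y. Zhou, G. Li. Optimal convergence analysis of DDPM for general distributions. 2025.
- G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. ICLR, 2025.
- Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
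- S. Strasman et al. Wasserstein convergence of critically damped Langevin diffusions. NeurIPS, 2025.
- D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl., 1990.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

---

# Appendix

Appendix A proves the lemmas of Section 2. Appendices B and C prove the results of Sections 3 and 4.

## A. Additional technical background

We use the following standard consequence of Girsanov's theorem, localization and lower semicontinuity of KL (see Chen et al., 2023). If $b$ is adapted and $\hat b$ is constant, then on $[0,h]$
$$\mathrm{KL}\Big(\mathrm{Law}\big(B+\textstyle\int_0^\cdot b_u\,du\big)\,\Big|\,\mathrm{Law}\big(B+\int_0^\cdot\hat b\,du\big)\Big)\le\frac12\,\mathbb E\displaystyle\int_0^h|b_u-\hat b|^2du.\tag{3}$$
By data processing, (3) also bounds the divergence between the endpoints of $dZ=(AZ+gb)\,du+g\,dB$ under the two controls, for a common starting point.

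**Proof of Lemma 2.3.** Let $\Gamma=\mathsf C-aa^\top\succ0$. Direct multiplication gives
$$j^\top a=1,\qquad\Pi a=0,\qquad\Gamma j=\alpha a,\qquad\Pi\Gamma\Pi=\Pi,\qquad\Gamma^{-1}=\Pi+jj^\top/\alpha .$$
Hence $(z-ax)^\top\Gamma^{-1}(z-ax)=z^\top\Pi z+|j^\top z-x|^2/\alpha$. Integrating the Gaussian density against $q(dx)$ gives the formula for $\log\rho_{a,\mathsf C}$. The remaining claims follow from the same relations, since $j^\top\Gamma j=\alpha$ and $\Pi\Gamma j=0$. ∎

**Proof of Lemma 2.4.** Write $Y=X_0+\sqrt\alpha\,\xi$. The derivatives of $f=f_\alpha$ at $Y$ are polynomials in the conditional moments of $\xi$ given $Y$. They therefore have moments of all orders, locally uniformly in $\alpha$, which justifies the integrations by parts below. In particular, $\nabla f(Y)=-\mathbb E[\xi|Y]/\sqrt\alpha$, and the first claim follows.

Let $\mathcal L=\frac12\Delta+\nabla f\cdot\nabla$. The heat equation reads $\partial_\alpha f=\frac12\Delta f+\frac12|\nabla f|^2$. For a smooth integrand $F$, it yields
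$$\partial_\alpha\mathbb E[F]=\mathbb E[(\partial_\alpha-\mathcal L)F],\qquad(\partial_\alpha-\mathcal L)\nabla f=0,\qquad(\partial_\alpha-\mathcal L)H=H^2 .\tag{4}$$
Thus $\partial_\alpha\mathcal I=-\mathcal J$ and $\partial_\alpha\mathcal J=2\mathbb E\operatorname{tr}H^3-\mathbb E\|\nabla H\|_F^2$. The integrated Bochner formula states that
$$\mathbb E(\Delta F+\nabla f\cdot\nabla F)^2=\mathbb E\|\nabla^2F\|_F^2-\mathbb E[\nabla F^\top H\nabla F].$$
Summing over $F=\partial_if$ gives $\mathcal K=\mathbb E\|\nabla H\|_F^2-\mathbb E\operatorname{tr}H^3$, which proves the last claim. ∎

## B. Omitted proofs of Section 3

### B.1 Proof of Proposition 3.1

It suffices to take $d=1$. The recursion is $\hat Z_{k-1}=\mathsf F\hat Z_k+\xi_k$, where
$$\mathsf F=\mathrm I-\Big(\int_0^he^{uA}du\Big)A^\top=\mathrm I-hA^\top-\tfrac{h^2}2AA^\top+O(h^3).$$
All eigenvalues of $A$ equal $1$, so $e^{-tA^\top}$ contracts at rate $2/3$ in some norm. As $\mathsf F=e^{-hA^\top}+O(h^2)$, we get $\|\mathsf F^n\|\lesssim e^{-nh/2}$ and $\|\mathsf F^n-e^{-nhA^\top}\|\lesssim h$ for all $n$.

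Let $G=gg^\top=A+A^\top$ and $\mathsf C_\star=\mathrm I+\frac h2G$. We have $\Sigma_h=hG+\frac{h^2}2(AG+GA^\top)+O(h^3)$. Therefore
$$\mathsf F\mathsf C_\star\mathsf F^\top+\Sigma_h-\mathsf C_\star=h^2\Big(A^\top A-AA^\top+\tfrac12(A-A^\top)G-\tfrac12G(A-A^\top)\Big)+O(h^3),$$
and the bracket vanishes. After $n$ steps, the covariance is thus $\mathsf C_\star+O(h^2+he^{-nh})$. ∎

We record a consequence for $q=\mathrm N(1,1)$. The deviation of the sampler's mean from $a_t$ starts at $-a_T$ and is multiplied by $\mathsf F$ at each step. So $p^X$ is Gaussian with mean $1-e_1^\top\mathsf F^Na_T=1-r_T^2+O(h)$. Testing on the half-line that ends at this mean gives, in both models,
$$r_T^2\lesssim\mathrm{TV}(p^X,\mathrm N(1,1))+h .\tag{5}$$

### B.2 Proof of Proposition 3.2

**Step 1: deconvolution.** Fix $t=kh$ with $k>k_0$. For $u\in[0,h]$, let $a=a_{t-u}$ and $\mathsf C=\mathrm I-\Sigma_u$. Define $R,\alpha,j,\Pi$ by the formulas of Lemma 2.3, and let $\mu=g^\top j$. Using $A+A^\top=gg^\top$, we find
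$$\partial_ua=Aa,\qquad\partial_u\mathsf C=A\mathsf C+\mathsf CA^\top-2gg^\top .$$
Hence $\partial_uR^2=2(g^\top\mathsf C^{-1}a)^2$, that is, $\partial_u\alpha=-2\mu^2$.

Since $\Sigma_u=O(h)$, we have $j=j_{t'}+O(h/r_t)$ for every $t'\in[t-3h,t]$. Also $|\mu_{t'}|\gtrsim\bar t/r_t\ge k_0h/r_t$. For $k_0$ large enough, it follows that $\mu^2/\mu_{t'}^2\in[\frac23,\frac32]$ for all such $u$ and $t'$. Consequently
$$\alpha_t\ge\alpha\ge\alpha_t-3h\min_{t'}\mu_{t'}^2\ge\alpha_{t-3h}>0 .$$
So $R<1$, and $\rho_u:=\rho_{a,\mathsf C}$ is well defined. By construction, $\rho_0=q_t$ and $\rho_u*\mathrm N(0,\Sigma_u)=q_{t-u}$.

**Step 2: the transition kernel.** The noise covariance $\Gamma=\mathsf C-aa^\top$ satisfies $\partial_u\Gamma=A\Gamma+\Gamma A^\top-2gg^\top$. Differentiating the Gaussian kernel therefore gives
$$\partial_u\rho_u=-\operatorname{div}(\rho_uAz)-\Delta_g\rho_u=-\operatorname{div}\big(\rho_u(Az+g\nabla_g\log\rho_u)\big).$$
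This vector field is smooth, and it is globally Lipschitz by Lemma 2.3. The flow
$$\dot z_u=Az_u+gb_u,\qquad b_u=\nabla_g\log\rho_u(z_u),$$
thus carries $z_0\sim q_t$ to $z_u\sim\rho_u$. We let $Q$ move from $z_0$ to $\mathrm N(z_h,\Sigma_h)$. This kernel maps $q_t$ to $q_{t-h}$.

Given $z_0$, this kernel is the endpoint law of the linear SDE with the deterministic control $b_u$. The sampler uses the control $\hat s_t(z_0)$, and $b_0=s_t(z_0)$. By (3) and the Cauchy–Schwarz inequality, the expected KL divergence between the two kernels is at most
$$h\,\mathbb E_{q_t}|s_t-\hat s_t|^2+h^2\int_0^h\mathbb E|\dot b_u|^2du .$$

**Step 3: the score along the flow.** The function $F=\log\rho_u$ satisfies
$$\partial_uF=-(Az)\cdot\nabla F-\Delta_gF-|\nabla_gF|^2+\mathrm{const}.$$
By the chain rule,
$$\dot b_u=-\nabla_{Ag}F-\nabla_g\Delta_gF-(\nabla_g^2F)\nabla_gF .$$
Let $\omega=g^\top\Pi g$. Lemma 2.3 gives $\nabla_gF=\mu\nabla f_\alpha-g^\top\Pi z$ and $\nabla_g^2F=\mu^2H-\omega\mathrm I_d$. Therefore
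$$\dot b_u=(Ag-\omega g)^\top\Pi z-(j^\top Ag-\omega\mu)\nabla f_\alpha+\mu^2H\,g^\top\Pi z-\mu^3(\nabla\Delta f_\alpha+H\nabla f_\alpha).$$
Here $\|\Pi\|\lesssim1$, and $\Pi z\sim\mathrm N(0,\Pi)$ is independent of $j^\top z$. It follows that
$$\mathbb E|\dot b_u|^2\lesssim d+|j|^2\mathcal I+\mu^4\mathcal J+\mu^6\mathcal K .$$
Define $t'(u)\in[t-3h,t]$ by $\alpha_{t'}=\alpha$. Then $|dt'/du|=2\mu^2/\mu_{t'}^2\asymp1$, so
$$\int_0^h\mathbb E|\dot b_u|^2du\lesssim\int_{t-3h}^t\mathcal E_{t'}\,dt' .$$
As $k$ varies, these intervals cover almost every point at most three times.

**Step 4: the last steps.** For $k\le k_0$, we let $Q$ use the exact reverse kernels. By (3), these steps contribute their score errors plus $O(\mathcal B)$. The chain rule for KL then gives the main bound.

For CLD, $s_t(Z_t)=\mu_t\nabla f_{\alpha_t}(j_t^\top Z_t)-g^\top\Pi_t(Z_t-a_tX_0)$. For $t\le1$, we have $\Pi_t=e_2e_2^\top+O(t)$ and $\mathbb E|Z_t-a_tX_0-e_2V_0|^2\lesssim t\,d$. Hence $\mathbb E|s_t(Z_t)+2V_0|^2\lesssim t^2\mathcal I_t+t\,d$, which gives the bound on $\mathcal B$. ∎

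### B.3 Proof of Theorem 3.3

We apply Proposition 3.2 with $\nu=\gamma^{md}$ and use $\mathrm{KL}(q_0|p)\le\mathrm{KL}(Q|P)$. Convexity of KL and the formula for Gaussians give
$$\mathrm{KL}(q_T|\gamma^{md})\lesssim r_T^2(d+m_2^2)\lesssim e^{-T}(d+m_2^2).$$

Let $\Lambda_t=\sup_y\|\nabla^2f_{\alpha_t}(y)\|$. Lemma 2.4 gives $\dot{\mathcal I}_t=-\mu_t^2\mathcal J_t$ and $\mu_t^6\mathcal K_t\le-\mu_t^4\dot{\mathcal J}_t+\mu_t^6\Lambda_t\mathcal J_t$. Suppose that $\mu_t^2+|\mu_t\dot\mu_t|+\mu_t^4\Lambda_t\lesssim\chi_t$ for a locally Lipschitz function $\chi$. Integrating by parts twice and dropping the negative boundary terms at $T$, we obtain
$$\int_0^T(\mu_t^4\mathcal J_t+\mu_t^6\mathcal K_t)\,dt\lesssim\limsup_{t\to0}\,(\mu_t^4\mathcal J_t+\chi_t\mathcal I_t)+\int_0^T|\dot\chi_t|\,\mathcal I_t\,dt .$$

**Case 1: CLD.** The Jacobian of $\nabla_v\log q_t$ in $x$ is $(j_t)_1(j_t)_2H-(\Pi_t)_{21}\mathrm I_d$, and $|(j_t)_1(j_t)_2|\asymp\bar t/r_t^2$. Assumption 2.1 thus gives $\Lambda_t\lesssim Lr_t^2/\bar t$.

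Since $\mathcal J_t\le d\Lambda_t^2$, we get $|\dot{\mathcal I}_t|\lesssim dL^2$ on $(0,1]$. We also have $\mathcal I_t\le d/\alpha_t$, which is $O(dL^{3/2})$ at $t=L^{-1/2}$. Together, these bounds give
$$\mathcal I_t/r_t^2\lesssim d\min(\bar t^{\,-3},L^{3/2}).$$
Take $\chi_t=(\bar t+L\bar t^{\,3})/r_t^2$, so that $|\dot\chi_t|\lesssim(1+L\bar t^{\,2})/r_t^2$. The boundary terms at $0$ vanish, and
$$\int_0^T\mathcal E_t\,dt\lesssim dT+d\int_0^T(1+L\bar t^{\,2})\min(\bar t^{\,-3},L^{3/2})\,dt\lesssim dL(T+\log L).$$
Finally, $\mathcal B\lesssim dh^2+dh^3L^{3/2}\lesssim dLh^2$.

**Case 2: DDPM.** Here $\Lambda_t\le Lr_t^2$, so $\mu_t^4\mathcal J_t\lesssim dL^2$ and $\mathcal I_t/r_t^2\lesssim d\min(L,1/\bar t)$. Taking $\chi_t=L/r_t^2$ gives $\int_0^T\mathcal E_t\,dt\lesssim dL(L+T)$.

Moreover, $s_t(Z_t)=\mu_tM_t$, where $M_t=\nabla f_{\alpha_t}(e^tZ_t)$ is a reverse martingale. For $t,t'\le k_0h$, this gives $\mathbb E|M_t-M_{t'}|^2=|\mathcal I_t-\mathcal I_{t'}|\lesssim dL^2h$. As $|\mu_t-\mu_{t'}|\lesssim h$, we conclude that $\mathcal B\lesssim dL^2h^2$. ∎

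## C. Omitted proofs of Section 4

### C.1 Regularity of the hard instance

In Appendices C.1 and C.2, the model is CLD, $d=1$, $q=q^\tau$ and $\lambda=\tau^3$. Primes denote derivatives in $y$. Set
$$\Phi_\alpha(y)=\mathbb E[\varphi(X_0)\mid X_0+\sqrt\alpha\,\xi=y],\qquad\ell=\sqrt{\lambda+\alpha},\qquad\kappa=\sqrt\lambda/\ell .$$
Since $e^{f_\alpha}\Phi_\alpha$ solves the heat equation, $(\partial_\alpha-\mathcal L)\Phi=0$.

**Lemma C.1.** *For all $\alpha\ge0$, we have $f_\alpha'''>0$ and $\Phi_\alpha'>0$. Moreover, with constants depending only on $i$,*
$$|f_\alpha'(y)|\lesssim\frac{\ell+|y|}{\ell^2},\qquad|f_\alpha^{(i)}|\lesssim\ell^{-i}\ \ (i\ge2),\qquad|\Phi_\alpha^{(i)}|\lesssim\kappa\ell^{-i}\ \ (i\ge1).\tag{6}$$

*Proof.* By scaling, we may take $\lambda=1$. The posterior of $X_0$ given $y$ is $1$-strongly log-concave. By Gaussian concentration, joint posterior cumulants of order at least two of Lipschitz functions are bounded, uniformly in $y$ and $\alpha$.

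For $\alpha\ge1$, we differentiate the Gaussian kernel. The function $f_\alpha^{(i)}+\alpha^{-1}\mathbf 1_{i=2}$ is $\alpha^{-i}$ times the $i$-th cumulant of $X_0$. Likewise, $\Phi_\alpha^{(i)}$ is $\alpha^{-i}$ times the joint cumulant of $\varphi(X_0)$ and $i$ copies of $X_0$. This gives the last two bounds.

For $\alpha\le1$, we differentiate $f_\alpha(y)=\log\mathbb Ee^{f_0(y+\sqrt\alpha\xi)}$. Note that $\Phi_\alpha$ is the derivative of this expression when $f_0$ is perturbed in the direction $\varphi$. We obtain finite sums of joint cumulants of $\varphi$ and of derivatives of $f_0$ and $\varphi$, all of which are Lipschitz. The only first-order cumulants are the means of $f_0^{(i)}$ and $\varphi^{(i)}$, which are bounded.

The bound on $f_\alpha'$ follows from the bound on $f_\alpha''$, because $\mathbb Ef_\alpha'=0$ and $\mathbb Ey^2\le\ell^2$.

For the signs, $\Phi_0'=\varphi'>0$, and $\alpha\Phi_\alpha'=\operatorname{Cov}(\varphi(X_0),X_0\mid y)>0$ for $\alpha>0$. Differentiating (4) gives $(\partial_\alpha-\mathcal L)f'''=3f''f'''$. By (6), the Feynman–Kac formula applies to $dY_s=f_{\alpha-s}'(Y_s)\,ds+dB_s$ with $Y_0=y$. It gives
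$$f_\alpha'''(y)=\mathbb E\Big[f_0'''(Y_\alpha)\exp\Big(3\int_0^\alpha f_{\alpha-s}''(Y_s)\,ds\Big)\Big].$$
This is positive because $f_0'''$ is a translate of $\tanh'$. ∎

From now on, $\ell$ and $\kappa$ are evaluated at $\alpha_t$, and $\vartheta=\max(\tau,\bar t)$. By (2),
$$\ell^2\asymp\vartheta^3/r_t^2,\qquad|\mu_t|\lesssim\vartheta/r_t,\qquad\kappa\asymp r_t(\tau/\vartheta)^{3/2}.\tag{7}$$
When $h\le\tau$, the quantities $\ell,\kappa,\vartheta,r_t$ vary by a bounded factor within a step. Comparison with an integral then gives
$$h\sum_{t=h,2h,\dots}\kappa\,\vartheta^{-i}\lesssim\tau^{1-i},\qquad i=1,2,3.\tag{8}$$
By Lemma 2.3, the Lipschitz constant of $s_t$ is $O(1+|\mu_t||j_t|\ell^{-2})=O(\tau^{-2})$. The same holds for $(q^\tau)^{\otimes d}$.

### C.2 Proof of Proposition 4.2

Let $U_k(z)=\Phi_{\alpha_{kh}}(j_{kh}^\top z)$. Then $|U_k|\le1$, $U_0(x,v)=\varphi(x)$ and $\int U_k\,dq_{kh}=\int\varphi\,dq$. Define the local error
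$$\psi_k(z)=\mathbb E_P[U_{k-1}(\hat Z_{k-1})\mid\hat Z_k=z]-U_k(z).$$

**Step 1: one step of the sampler.** Fix $t=kh$. Quantities without a time index are evaluated at $t$. Set
$$y=j^\top z,\qquad\delta=\alpha_t-\alpha_{t-h}=\int_{t-h}^t\mu_s^2\,ds,\qquad\varrho=\frac{h^2}\vartheta+\frac{h^3}{\vartheta^3}.$$
Differentiating $j_s=a_s/r_s^2$ gives $\partial_sj_s=A^\top j_s-\mu_s\Pi_sg$. Hence
$$e^{uA^\top}j_{s-u}-j_s=\int_0^u\mu_{s-u'}\,e^{u'A^\top}\Pi_{s-u'}g\,du' .$$
Let $\beta_u=j_{t-h}^\top e^{uA}g$. Taking $s=t-h+u$ shows that $\beta_u=\mu_{t-h+u}+O(h\vartheta/r)$. Taking $s=t$ and $u=h$ then shows that
$$w:=e^{hA^\top}j_{t-h}-j-\Big(\int_0^h\beta_u\,du\Big)\Pi g=O(h^2\vartheta/r).$$
Moreover $w^\top a_t=0$, so (7) gives $|w^\top z|\lesssim\ell\varrho\,|\Pi z|$.

By (1), given $\hat Z_k=z$, the variable $j_{t-h}^\top\hat Z_{k-1}$ is Gaussian. Its mean is $y+\mu(\int\beta)f'(y)+w^\top z$ and its variance is $\int\beta^2$. Taylor's formula for $\mu_s$ and (7) give
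$$\int_0^h\beta_u^2\,du=\delta+O(\ell^2\varrho),\qquad\mu\int_0^h\beta_u\,du=\delta+\tfrac12h^2\mu\dot\mu+O(\ell^2\varrho).\tag{9}$$
They also give
$$\delta\lesssim\ell^2h/\vartheta,\qquad h^2|\mu\dot\mu|\lesssim\ell^2h^2/\vartheta^2,\qquad\delta^2=h^2\mu^4+O(\ell^4\varrho).$$

**Step 2: expansion of the local error.** First consider mean $y+\delta f'(y)$ and variance $\delta$. Let $Y_s=y+sf_\alpha'(y)+B_s$ and $D_s=f_\alpha'(y)-f_{\alpha-s}'(Y_s)$. Itô's formula and (4) give, with all functions evaluated at $(\alpha-s,Y_s)$,
$$\partial_s\mathbb E\Phi=\mathbb E[D\Phi'],\qquad\partial_s\mathbb E\Phi'=\mathbb E[D\Phi''-f''\Phi'],$$
$$\partial_s^2\mathbb E\Phi=\mathbb E[D^2\Phi''-2Df''\Phi'-f''\Phi''].$$
One more differentiation and (6) give $|\partial_s^3\mathbb E\Phi|\lesssim\kappa\ell^{-6}(1+|y|/\ell)^3$ on $[0,\delta]$. Under $q_t$, all moments of $y/\ell$ and $\Pi z$ are bounded. Since $D_0=0$, we obtain, with remainders measured in $L^4(q_t)$,
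$$\mathbb E\Phi_{\alpha-\delta}(Y_\delta)=\Phi-\tfrac12\delta^2f''\Phi''+O(\kappa\varrho),\qquad\mathbb E\Phi_{\alpha-\delta}'(Y_\delta)=\Phi'+O\Big(\frac{\kappa h}{\ell\vartheta}\Big).$$

We now correct the mean and the variance according to Step 1. A shift $x$ of the mean adds $x\,\mathbb E\Phi_{\alpha-\delta}'(Y_\delta)+O(\kappa x^2/\ell^2)$. A change $x$ of the variance adds $O(\kappa|x|/\ell^2)$. By (9),
$$\psi_k=\tfrac12h^2\big(\mu\dot\mu\,f'\Phi'-\mu^4f''\Phi''\big)+O(\kappa\varrho)\quad\text{in }L^2(q_t).\tag{10}$$
In particular, $\|\psi_k\|_{L^2(q_t)}\lesssim\kappa h^2/\vartheta^2$. By (8),
$$\sum_k\|\psi_k\|_{L^2(q_{kh})}\lesssim\eta,\qquad\sum_k\kappa\varrho\lesssim h+\eta^2 .\tag{11}$$

**Step 3: the sign of the leading term.** Let $\Psi=\mathbb E[f'\Phi']$, viewed as a function of $\alpha$. By (4) and an integration by parts,
$$\partial_\alpha\Psi=\mathbb E[f'f''\Phi'-f''\Phi'']=-\mathbb E[f'''\Phi']-2\mathbb E[f''\Phi''].$$
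Since $\dot\alpha=\mu^2$, taking expectations in (10) gives
$$\int\psi_k\,dq_t=\frac{h^2}4\Big(\frac d{dt}(\mu^2\Psi)+\mu^4\,\mathbb E[f'''\Phi']\Big)+O(\kappa\varrho).$$

By (4) and (6), $|\partial_\alpha^i\Psi|\lesssim\kappa\ell^{-2-2i}$ for $i\le2$. Hence $|\frac{d^2}{dt^2}(\mu^2\Psi)|\lesssim\kappa\vartheta^{-3}$. By (8), the total derivatives sum to $\frac h4[\mu^2\Psi]_0^T+O(\eta^2)$. This is $O(h+\eta^2)$, because $\mu_0=0$ and $T\ge1$.

The terms $\mu^4\mathbb E[f'''\Phi']$ are positive by Lemma C.1. For $t\in[\tau,2\tau]$, we have $\mu^4\asymp\tau^4$, and $\alpha_t/\lambda$ lies in a fixed compact subset of $(0,\infty)$. Scaling and continuity give $\mathbb E[f'''\Phi']\gtrsim\lambda^{-2}=\tau^{-6}$ on this interval, which contains at least $\lfloor\tau/h\rfloor$ grid points. We conclude that
$$\sum_k\int\psi_k\,dq_{kh}\ge c\,\eta-C(h+\eta^2).\tag{12}$$

**Step 4: from exact marginals to the sampler.** By (6) and (7), $\mathcal E_t\lesssim\vartheta^{-3}$ and $\mathcal I_t\lesssim\tau^{-3}$. Proposition 3.2 with $\nu=q_T$ thus gives $\mathrm{KL}(Q|P)\lesssim T\eta^2$.

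Let $\zeta=\eta^{1/3}$ and $W=\sum_k|\psi_k(\hat Z_k)|$. Let $\iota_k$ be the indicator of the event $\sum_{i\ge k}|\psi_i(\hat Z_i)|\le\zeta$, which is determined by $\hat Z_N,\dots,\hat Z_k$. Set $\tilde W=\sum_k\iota_k\psi_k(\hat Z_k)$, so that $|\tilde W|\le\zeta$.

The sum $\sum_k\iota_k\big(U_{k-1}(\hat Z_{k-1})-U_k(\hat Z_k)\big)$ telescopes and has $P$-expectation $\mathbb E_P\tilde W$. It equals $U_0(\hat Z_0)-U_N(\hat Z_N)$ on $\{W\le\zeta\}$, and differs from this by at most $2$ elsewhere. Hence
$$\Big|\int\varphi\,dp^X-\int\varphi\,dq-\mathbb E_P\tilde W\Big|\le2P(W>\zeta).$$

The marginals of $Q$ are exact, so (11) gives $\mathbb E_QW^2\lesssim\eta^2$. Since the squared Hellinger distance is at most the KL divergence,
$$P(W>\zeta)\le2Q(W>\zeta)+2\,\mathrm{KL}(Q|P)\lesssim\eta^{4/3}+T\eta^2 .$$
Pinsker's inequality gives $|\mathbb E_P\tilde W-\mathbb E_Q\tilde W|\lesssim\zeta\eta\sqrt T$. Finally,
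$$\Big|\mathbb E_Q\tilde W-\sum_k\int\psi_k\,dq_{kh}\Big|\le\mathbb E_Q[W\mathbf 1_{W>\zeta}]\lesssim\eta^2/\zeta .$$
All three errors are $O(T\eta^{4/3})$, and (12) completes the proof. ∎

### C.3 Proof of Theorem 4.1

The upper bounds follow from Theorem 3.3 and Pinsker's inequality. Take $T\asymp\log(Ld/\varepsilon)$, with $h\asymp\varepsilon/\sqrt{LdT}$ for CLD and $h\asymp\varepsilon/(L\sqrt{dT})$ for DDPM.

For the lower bounds, suppose that $(h,N)$ achieves accuracy $\varepsilon$ on the whole class.

**Reduction to one dimension.** Any two laws satisfy
$$\mathrm{TV}(\nu^{\otimes d},\nu'^{\otimes d})\gtrsim\min\big(1,\sqrt d\,\mathrm{TV}(\nu,\nu')\big).$$
To see this, randomize the indicator of an optimal event. This reduces the claim to Bernoulli laws with parameters $\theta_0<\theta_1$ in $[\frac14,\frac34]$ and $\theta_1-\theta_0=\mathrm{TV}(\nu,\nu')/2$. Let $n=\lfloor(d-1)\theta_0\rfloor$. For $\theta\in[\theta_0,\min(\theta_1,\theta_0+d^{-1/2})]$, Stirling's formula gives
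$$\partial_\theta\mathbb P(\mathrm{Bin}(d,\theta)>n)=d\,\mathbb P(\mathrm{Bin}(d-1,\theta)=n)\gtrsim\sqrt d .$$
Integrating in $\theta$ proves the claim.

On product data, the samplers act independently on each coordinate. They therefore have error at most $\varepsilon':=C\varepsilon/\sqrt d$ on every one-dimensional law in the class.

**Case 1: CLD.** By Appendix C.1, $q^\tau$ is in the class whenever $\tau_L:=CL^{-1/2}\le\tau\le1/2$.

*The step is small.* The last step adds position noise of variance $(\Sigma_h)_{11}\ge\frac43h^3$, so the density of $p^X$ is at most $h^{-3/2}$. By Chebyshev's inequality, $q^{\tau_L}$ gives mass at least $3/4$ to an interval of length $4\tau_L^{3/2}$. This forces $h\lesssim L^{-1/2}$.

*The horizon is long.* By (5), $r_T^2\lesssim\varepsilon'+h$. For $L_0$ large and $\varepsilon_0$ small, this implies $T\ge1$.

*The initialization cannot cancel the bias.* Fix a small absolute constant $\eta_0$. Take the data $q^\tau$ with $\tau=\max(\tau_L,h/\eta_0)$, and let $\eta=h/\tau\le\eta_0$. Once $\eta_0$ is fixed, we can make $\tau$ as small as we wish by increasing $L_0$. Let $T'$ be the smaller of $T$ and the first grid time above $\log(1/\eta)$. Then
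$$1\le T'\lesssim\log(1/\eta),\qquad r_{T'}^2\lesssim\varepsilon'+h+\eta^{3/2}.$$

For $t\ge1$, we have
$$f_{\alpha_t}''+r_t^2=\frac{\operatorname{Var}(X_0\mid y)}{\alpha_t^2}-\frac1{\alpha_t(1+\alpha_t)}=O(r_t^4).$$
By Lemma 2.3, the field $\nabla\log q_t(z)+z$ is thus $O(r_t^2)$-Lipschitz. It has mean zero under $q_t$, so it is $O(r_t^2(1+|z|))$. The Gaussian log-Sobolev inequality and Pinsker's inequality then give $\mathrm{TV}(q_{T'},\gamma^2)\lesssim r_{T'}^2$.

Next, compare the steps from $T$ down to $T'$ with those of the sampler for standard Gaussian data. By Appendix B.1, the latter chain is centered with covariance $\mathrm I+O(h)$ at all times. By (3), its KL divergence from our chain is $O(h\sum_{kh>T'}r_{kh}^4)=O(r_{T'}^4)$. At time $T'$, the law of our sampler is therefore within $O(h+r_{T'}^2)$ of $q_{T'}$ in total variation.

*Conclusion.* Proposition 4.2 with horizon $T'$, together with $h=\tau\eta$, now gives
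$$\eta\lesssim\varepsilon'+\tau\eta+\eta^{4/3}\log(1/\eta).$$
Choosing $\eta_0$ small and then $L_0$ large, we absorb the last two terms and obtain $\eta\lesssim\varepsilon'$. For $\varepsilon_0$ small, this forces $\eta<\eta_0$, so $\tau=\tau_L$. Hence $h\lesssim\varepsilon/\sqrt{Ld}$ and $N=T/h\gtrsim\sqrt{Ld}/\varepsilon$.

**Case 2: DDPM.** Take $q=\mathrm N(0,\lambda)$ with $\lambda=1/L$. The variance of $q_{kh}$ is $v_k=1-(1-\lambda)e^{-2kh}$. Let $E_k=\operatorname{Var}\hat Z_k-v_k$, so that $E_N\ge0$. From (1),
$$E_{k-1}=\Big(e^h-\frac{2(e^h-1)}{v_k}\Big)^2E_k+(e^h-1)^2\Big(\frac4{v_k}-2\Big).$$
The last term is at least $2h^2/v_k$, so every $E_k$ is nonnegative.

The output is a centered Gaussian, so accuracy $\varepsilon'$ requires $E_0\lesssim\lambda\varepsilon'$. Since $E_0\ge2h^2/(\lambda+2h)$, this forces $h\le\lambda/8$ when $\varepsilon_0$ is small. Then (5) gives $T\ge1$.

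For $k\le\lambda/h$, we have $v_k\in[\lambda,3\lambda]$, and the first bracket is at least $1-4h/\lambda$. Summing over these steps yields $E_0\gtrsim(\lambda/h)(h^2/\lambda)=h$. Hence $h\lesssim\varepsilon/(L\sqrt d)$ and $N\gtrsim L\sqrt d/\varepsilon$. ∎
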